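# On the Complexity of Log-Concave Integration and Sampling from Noisy Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations of a potential $V$ on $\mathbb R^d$ are needed to estimate $\int e^{-V}$, or to sample from the density proportional to $e^{-V}$. The standard approach averages each evaluation until its variance is constant, which multiplies the cost by the noise variance $\sigma^2$. We show that this is suboptimal for strongly convex, smooth potentials with a fixed condition number. Up to logarithmic factors, estimating the normalizing constant to relative error $\epsilon$ takes exactly $d(d+\sigma^2)/\epsilon^2$ queries. In particular, noise of standard deviation $\sqrt d$ in the log-density is essentially free. For sampling, we prove that $\tilde O(d+\sigma^2\sqrt d)$ queries suffice and $\tilde\Omega(\sigma^2d^{1/6})$ are necessary.

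## 1 Introduction

Suppose that the logarithm of an unnormalized density can be evaluated at any point, but only with noise. How much does the noise add to the cost of integrating the density, or of drawing a sample from it?

The question arises in statistics when a log-likelihood is estimated by simulation, and in physics when an energy is itself computed by Monte Carlo. The usual tools are the penalty method (Ceperley and Dewing, 1999) and pseudo-marginal chains (Andrieu and Roberts, 2009). Such chains work best when each estimate of the log-density has constant variance (Doucet et al., 2015; Sherlock et al., 2015). Every evaluation then costs about $1+\sigma^2$ queries.

Without noise, much is known for well-conditioned log-concave densities. Ge, Lee and Lu (2020) estimate the normalizing constant with $\tilde O(d^{4/3}/\epsilon^2)$ value-and-gradient queries, and prove a lower bound of $d^{1-o(1)}/\epsilon^{2-o(1)}$. A sample of constant accuracy needs only $d^{o(1)}$ exact gradients (OpenAI, 2026). Using values alone, random-walk Metropolis produces a sample in $\tilde O(d)$ queries (Andrieu et al., 2024), and annealing needs $\tilde O(d/\epsilon^2)$ samples. With noise, the standard recipe therefore costs about $d(1+\sigma^2)$ queries per sample, and $d^2(1+\sigma^2)/\epsilon^2$ for the normalizing constant.

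The inherent cost of noise is less well understood. Roy et al. (2022) analyze Langevin algorithms driven by noisy finite differences. Chen et al. (2026) show that light-tailed noise is compatible with high-accuracy sampling. Lower bounds are known for stochastic gradients (Chatterji, Bartlett and Long, 2022) and for kernel classes in fixed dimension (Cai and Scarlett, 2024). To our knowledge, the optimal joint dependence on $d$ and $\sigma$ has remained open. We prove the following results, summarized in Table 1.

- We settle the question for normalizing constants: the complexity is $\tilde\Theta(d(d+\sigma^2)/\epsilon^2)$. This improves the noise term of the standard recipe by a factor of $d$. For comparison, finding an $\epsilon$-minimizer from such an oracle requires $\Omega(d^2\sigma^2/\epsilon^2)$ queries (Shamir, 2013).
- We give a sampler that uses $\tilde O(d+\sigma^2\sqrt d)$ queries, with polylogarithmic dependence on the accuracy.
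- We prove that every sampler needs $\tilde\Omega(\sigma^2d^{1/6})$ queries. Thus neither $d(1+\sigma^2)$ nor $d+\sigma^2$ is the correct rate. We do not determine the exact exponent for sampling.

| Task | Standard recipe | Upper bound | Lower bound |
|---|---|---|---|
| Normalizing constant | $d^2(1+\sigma^2)/\epsilon^2$ | $d(d+\sigma^2)/\epsilon^2$ | $d(d+\sigma^2)/\epsilon^2$ |
| Sampling | $d(1+\sigma^2)$ | $d+\sigma^2\sqrt d$ | $\sigma^2d^{1/6}$ |

*Table 1: Query complexity up to logarithmic factors. The last two columns are proved here.*

Section 2 defines the model. Section 3 treats normalizing constants and develops the tools that Section 4 applies to sampling. Section 5 discusses open questions. Deferred proofs are in Appendix A.

## 2 Preliminaries

Fix $\kappa>1$. Let $\mathcal V$ be the set of $C^2$ functions $V:\mathbb R^d\to\mathbb R$ with
$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I,\qquad |\nabla V(0)|\le\sqrt d .$$
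Write $Z(V)=\int e^{-V}$ and $\pi_V=e^{-V}/Z(V)$. The positive constants $c,C$ may depend on $\kappa$ and may change from line to line.

A query at $x$ returns $V(x)+\xi$. For upper bounds, we assume only that $\mathbb E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$, conditionally on $x$ and the past. The lower bounds use independent $N(0,\sigma^2)$ noise, and apply to all randomized adaptive algorithms with a fixed query budget.

Let $\gamma$ denote the standard Gaussian measure and its density. For a function $W$, put $W_r(x)=\mathbb E_{z\sim\gamma}W(x+rz)$. If $\|\nabla^2W\|\le\kappa$, then
$$|W_r-W|\le\kappa r^2d/2,\qquad|\nabla W_r-\nabla W|\le\kappa r\sqrt d. \tag{1}$$

Call $U$ *admissible* if it satisfies the Hessian bounds above and $|\nabla U(0)|\le(1+\kappa)\sqrt d$. We use three standard facts about $\pi_U$ for such $U$:

- $\mathbb E|x|^2\le Cd$.
- $\operatorname{Var}f\le\kappa\,\mathbb E|\nabla f|^2$ (the Poincaré inequality).
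- A 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\kappa}$.

In the upper bounds, $\epsilon\in(0,1)$ and
$$N=2+d(1+\sigma)/\epsilon,\qquad\Lambda=\lceil C_0\log N\rceil,\qquad R=C_1\sqrt{d\Lambda},$$
for large constants $C_0,C_1$. A quantity is *negligible* if it is at most $(N\Lambda)^C2^{-\Lambda/4}$, with $C$ independent of $C_0$. We choose $C_0$ last, so that all negligible errors sum to at most $\epsilon/100$.

A random point is a *nearly exact* sample from $\pi$ if, conditionally on the past, it can be coupled to lie within $2^{-\Lambda/4}$ of an exact sample, except with negligible probability.

## 3 Normalizing Constants

### 3.1 Upper Bound

**Theorem 1.** *There is an algorithm which, for every $V\in\mathcal V$, estimates $\log Z(V)$ within $\epsilon$ with probability at least $3/4$, using*
$$O\!\left(\frac{d(d+\sigma^2)}{\epsilon^2}\,\Lambda^6\right)$$
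*queries.*

Gradient estimates are less sensitive to noise when they use distant queries. Shamir (2013) exploits this for quadratics, where distant queries cause no bias. For a general potential, perturbing every coordinate by about $r$ reveals only the smoothed potential $V_r$. We will sample from the smoothed density with $\tilde O(d+\sigma^2/r^2)$ queries. Comparing the normalizing constants at scales $r$ and $2r$ takes about $r^2d/\epsilon^2$ samples. The factors of $r$ cancel in the noise term, so we can remove the smoothing one scale at a time.

The difficulty is that these samples must be very accurate, although each query is very noisy. We handle this with the following primitive. A *$\beta$-kick for $\Phi$ at $x$* is a random vector whose law, conditionally on the past, is within $C2^{-\Lambda}$ in $L^1$ of the signed density
$$\bigl(1-\beta\langle\nabla\Phi(x),z\rangle\bigr)\gamma(z). \tag{2}$$
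Noise will limit the strength $\beta$, but will not change the form of (2).

Bernstein's inequality gives $|p'(0)|\le\Lambda\max_{[-1,1]}|p|$ for polynomials $p$ of degree at most $\Lambda$. By duality, there is a finitely supported signed measure $\nu$ on $[-1,1]$, of total variation $b\le\Lambda$, such that
$$\int\rho^j\,d\nu(\rho)=\mathbf 1_{j=1}\qquad(0\le j\le\Lambda). \tag{3}$$
Such kernels were used in derivative-free optimization by Polyak and Tsybakov (1990). Here they cancel Hermite components rather than Taylor terms. The random sign in Step 4 below is a device also used in the Barker proposal (Livingstone and Zanella, 2022).

> **Algorithm 1: A $\beta$-kick for $W_r$ at $x$**
> 1. Draw independent $z,z',z''\sim\gamma$ and $\rho\sim|\nu|/b$. Put $\tilde z=\rho z+\sqrt{1-\rho^2}\,z'$.
> 2. Query $W$ at $x\pm r\tilde z$, obtaining $y_\pm$. Put $Y=\operatorname{sign}(\nu(\{\rho\}))\,(y_+-y_-)/2$.
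> 3. Put $B=r/(2b\beta)$, and let $\bar Y$ be $Y/B$ clipped to $[-1,1]$.
> 4. Let $X_0=z$ with probability $(1-\bar Y)/2$, and $X_0=-z$ otherwise.
> 5. Return $(X_0+\sqrt3\,z'')/2$.

**Lemma 2.** *Suppose $|\nabla W(y)|\le L(1+|y|/R)$ for all $y$, where $L\ge1$. Let $r\in(0,1]$, $|x|\le R$ and*
$$0<\beta\le\frac{r}{C_2\Lambda^{3/2}(\sigma+rL)}, \tag{4}$$
*where $C_2$ is a large constant. Then Algorithm 1 returns a $\beta$-kick for $W_r$ at $x$. Moreover, $\beta\le1/C_2$ and $\beta|\nabla W_r(x)|\le1/(4\sqrt\Lambda)$.*

Kicks drive the following sampler. Its random-duration flights are as in randomized Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017) and the Boomerang sampler (Bierkens et al., 2020). Put $g=\sqrt{2\kappa}$ and $\|(x,v)\|_*^2=|x|^2+|x+2v/g|^2$.

> **Algorithm 2: Sampling for $U(x)=|x|^2/2+\Phi(x)$**
>
> Put $a=2g\beta$ and $h=a\beta$. Start at $(x,v)=(0,0)$, and repeat $n=\lceil C\Lambda/\beta^2\rceil$ times:
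> 1. Obtain a $\beta$-kick $X$ for $\Phi$ at $x$, and set $v\leftarrow\sqrt{1-a^2}\,v+aX$.
> 2. Draw an exponential time $\tau$ of mean $h$, and set $(x,v)\leftarrow(x\cos\tau+v\sin\tau,\;v\cos\tau-x\sin\tau)$.
> 3. If $\|(x,v)\|_*>R$, rescale $(x,v)$ to have norm $R$.
>
> Return $x$.

**Lemma 3.** *Let $U$ be admissible and $(N\Lambda)^{-C}\le\beta\le1/C_2$. Suppose $\beta|\nabla\Phi(x)|\le1/(4\sqrt\Lambda)$ whenever $|x|\le R$. Then Algorithm 2 returns a nearly exact sample from $\pi_U$.*

The key point is that an exponential flight exactly undoes a tilt of the form (2), so no accept-reject step is needed. Both lemmas are proved in the appendix.

**Proof of Theorem 1.** Put $W=V-|x|^2/2$. It has a noisy oracle, obeys (1), and satisfies the hypothesis of Lemma 2 with $L=CR$. Let $r_j=2^{-j}$, and let $J$ be the first index with $\kappa r_J^2d\le\epsilon/2$. Then $J=O(\Lambda)$ and $r_J^2d\ge c\epsilon$.

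Put $\Phi_0=0$. For $1\le j\le J$ and $t\in[0,1]$, define
$$\Phi_j=W_{r_j},\qquad D_j=\Phi_j-\Phi_{j-1},\qquad U_{j,t}=|x|^2/2+\Phi_{j-1}+tD_j .$$
Each $U_{j,t}$ is admissible. Let $f_j(t)$ be the mean of $D_j$ under $\pi_{U_{j,t}}$. Differentiating $\log Z(U_{j,t})$, as in thermodynamic integration (Gelman and Meng, 1998), gives
$$\log Z(U_{J,1})=\frac d2\log(2\pi)-\sum_{j=1}^J\int_0^1f_j(t)\,dt. \tag{5}$$
By (1), the left side is within $\epsilon/4$ of $\log Z(V)$.

We have $|\nabla D_j|\le3\kappa r_j\sqrt d$ for $j\ge2$, and $|\nabla D_1(x)|\le C(\sqrt d+|x|)$. The Poincaré inequality therefore yields
$$|f_j'(t)|=\operatorname{Var}_{\pi_{U_{j,t}}}(D_j)\le Cr_j^2d. \tag{6}$$

Let $M_j=\lceil C'Jr_j^2d/\epsilon^2\rceil$, where $C'$ is a large constant. For $i=1,\dots,M_j$, run Algorithm 2 on $U_{j,t}$ with $t=i/M_j$, and call the output $x_{j,i}$. Take $\beta$ equal to the right side of (4) at $r=r_j$. To obtain a kick, use $\Phi_j$ with probability $t$ and $\Phi_{j-1}$ otherwise. This is valid because (2) is affine in $\Phi$ and the bound (4) is nondecreasing in $r$. A kick for $\Phi_0$ is simply a Gaussian vector. Each sample costs
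$$O\bigl(\Lambda^4(\sigma^2/r_j^2+d\Lambda)\bigr) \tag{7}$$
queries.

Next, estimate $D_j(x_{j,i})$ by noisy evaluations of $W(x_{j,i}+r_jz)-W(x_{j,i}+r_{j-1}z)$ with $z\sim\gamma$, omitting the second term if $j=1$. Each evaluation is unbiased, and has variance at most $C(\sigma^2+r_j^2R^2)$ by the Gaussian Poincaré inequality. The average $\hat D_{j,i}$ of $\lceil\Lambda+\sigma^2/(r_j^2d)\rceil$ evaluations thus has conditional variance at most $Cr_j^2d$. Its cost is dominated by (7). Output
$$\frac d2\log(2\pi)-\sum_{j=1}^J\frac1{M_j}\sum_{i=1}^{M_j}\hat D_{j,i}.$$

By Lemma 3, we can couple the $x_{j,i}$ with independent exact samples $x^*_{j,i}$. The output differs from (5) in four ways:

- The errors $\hat D_{j,i}-D_j(x_{j,i})$ are martingale differences. Their weighted sum has variance at most $\sum_jCr_j^2d/M_j\le C\epsilon^2/C'$.
- Replacing $x_{j,i}$ by $x^*_{j,i}$ causes a negligible change, except with negligible probability.
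- By (6), the weighted sum of the $D_j(x^*_{j,i})-f_j(i/M_j)$ has mean zero and variance at most $C\epsilon^2/C'$.
- Again by (6), the Riemann sums have total error at most $C\epsilon^2/C'$.

Chebyshev's inequality gives the required accuracy when $C'$ is large. Multiplying (7) by $M_j=O(\Lambda r_j^2d/\epsilon^2)$ and summing over $j$ gives the query bound. ∎

### 3.2 Lower Bound

**Theorem 4.** *Let $d$ be sufficiently large, $e^{-d^{1/3}}\le\epsilon<1$ and $\sigma\ge0$. Any algorithm that estimates $\log Z(V)$ within $\epsilon$ with probability $3/4$, for every $V\in\mathcal V$, needs at least*
$$\frac{c\,d(d+\sigma^2)}{\epsilon^2\log^6(d/\epsilon)}$$
*queries.*

We perturb a quadratic by a Gaussian random field. The normalizing constant will determine the variance of the field very precisely, whereas queries reveal that variance slowly.

For $1\le\ell\le\sqrt d$, let $\psi$ be the centered Gaussian field with covariance
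$$k(x,y)=s^2e^{-|x-y|^2/2\ell^2}.$$
Let $A:\mathbb R^d\to[0,2]$ be smooth, vanish for $|x|\ge3\sqrt d$, and satisfy $\|\nabla^jA\|\le C\ell^{-j}$ for $j=1,2$. Define
$$V=|x|^2/2+A\psi,\qquad Z_B=\int_Be^{-A\psi}\,d\gamma .$$
Our basic choice of $A$ is a radial cutoff $\chi$, with values in $[0,1]$, that equals 1 for $|x|\le2\sqrt d$.

The next two lemmas are proved in the appendix. Part (b) of the first is the second-moment calculation familiar from spin glasses at high temperature.

**Lemma 5.** *(a) There is $c_1>0$ such that, if $s\le c_1\ell^2/\sqrt{d\log d}$, then $V\in\mathcal V$ with probability at least $0.99$.*

*(b) For every Borel set $B$, we have $\mathbb EZ_B=\int_Be^{s^2A^2/2}d\gamma$ and $\operatorname{Var}Z_B\le\omega\sup_Be^{s^2A^2}$, where*
$$\omega=\exp\bigl(4s^2e^{-d/2\ell^2}\bigr)-1+e^{4s^2-d/16}.$$

**Lemma 6.** *Let $P_s$ be the law of the transcript of an algorithm that makes $Q$ queries to $\psi$ with $N(0,\sigma^2)$ noise. If $s_0\le s_1\le2s_0$, then*
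$$\mathrm{TV}(P_{s_0},P_{s_1})\le C\log\Bigl(\frac{s_1}{s_0}\Bigr)\sqrt{\frac{Qs_0^2}{s_0^2+\sigma^2}} .$$

**Proof of Theorem 4.** Take $A=\chi$ and
$$\ell^2=\frac d{8\log(d/\epsilon)},\qquad s_0=\frac{c_1\ell^2}{2\sqrt{d\log d}},\qquad s_1^2=s_0^2+10\epsilon .$$
Uniformly over the allowed $\epsilon$, we have $s_0\to\infty$ and $s_0^2=o(d)$ as $d\to\infty$. Also, $e^{-d/2\ell^2}=(\epsilon/d)^4$. Hence $\omega=o(\epsilon^2)$ for both $s=s_0$ and $s=s_1$.

Since $\gamma(|x|>2\sqrt d)\le e^{-d/2}$, Lemma 5 and Chebyshev's inequality show that, with probability at least $0.98$,
$$V\in\mathcal V\qquad\text{and}\qquad\Bigl|\log Z(V)-\frac d2\log(2\pi)-\frac{s^2}2\Bigr|\le\epsilon .$$
The two values of $s^2/2$ differ by $5\epsilon$. An accurate estimator therefore identifies $s$ with probability at least $0.73$ under either hypothesis.

A query to $V$ can be simulated by a query to $\psi$: multiply the response by $\chi(x)$, then add $|x|^2/2$ and Gaussian noise of variance $\sigma^2(1-\chi(x)^2)$. It follows that $\mathrm{TV}(P_{s_0},P_{s_1})\ge0.46$. As $\log(s_1/s_0)\le5\epsilon/s_0^2$, Lemma 6 gives
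$$Q\ge c\,s_0^2(s_0^2+\sigma^2)/\epsilon^2 .$$
Finally, $s_0^2\ge cd/\log^3(d/\epsilon)$. ∎

## 4 Sampling

### 4.1 Upper Bound

**Theorem 7.** *There is an algorithm which, for every $V\in\mathcal V$, returns a point whose law is within $\epsilon$ of $\pi_V$ in total variation, using $O((d+\sigma^2\sqrt d)\Lambda^C)$ queries.*

We use the proximal sampler of Lee, Shen and Tian (2021) with a step size of about $d^{-1/2}$, the scale at which Fan, Yuan and Chen (2023) implement it with exact gradients. At this scale, smoothing changes each conditional distribution little enough to be corrected by rejection. Algorithm 2 supplies the proposals, at a cost of $\tilde O(\sigma^2+\sqrt d)$ each. The proof is in Appendix A.5.

### 4.2 Lower Bound

By Lemmas 2 and 3, a potential smoothed at unit scale can be sampled with $\tilde O(d+\sigma^2)$ queries. This rate does not extend to $V$ itself.

**Theorem 8.** *Let $d$ be sufficiently large and $1\le\sigma\le e^{\sqrt d}$. Any algorithm whose output is within $1/4$ of $\pi_V$ in total variation, for every $V\in\mathcal V$, needs at least $c\,\sigma^2d^{1/6}/(\log d)^{1/3}$ queries.*

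The construction again uses the field $\psi$, but lets its amplitude grow slowly along a hidden direction $u$. Regions of larger amplitude carry more mass, so a sample must be correlated with $u$. The field has mean zero everywhere, which makes $u$ hard to detect from queries. The proof is in Appendix A.6.

## 5 Discussion

We determined the cost of estimating a well-conditioned log-concave normalizing constant from noisy values, up to logarithmic factors. For both integration and sampling, reducing the variance of every evaluation to a constant loses a polynomial factor in the dimension.

Three questions remain. For sampling, the exponent of $d$ that multiplies $\sigma^2$ lies between $1/6$ and $1/2$, and we do not know its value. We treated $\kappa$ as a constant, so the optimal dependence on it is open. Finally, our kicks rely on light tails, and noise with only a finite variance may be more costly.

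## Appendix A: Additional Proofs

### A.1 Proof of Lemma 2

Let $F(z)=\frac12(W(x+rz)-W(x-rz))$. This function is odd, and $|\nabla F(z)|\le rL(2+|z|/R)$. The Gaussian moment inequality $\|F-\mathbb EF\|_p\le C\sqrt p\,\|\nabla F\|_p$ gives $\|F\|_\Lambda\le C\sqrt\Lambda\,rL$. Including the noise,
$$\|Y\|_\Lambda\le C\sqrt\Lambda(\sigma+rL).$$
By (4), $B\ge\frac12C_2\sqrt\Lambda(\sigma+rL)$. Thus, for large $C_2$, we have $\|F\|_2\le B$ and
$$\mathbb E|\bar Y-Y/B|\le\mathbb E|Y/B|^\Lambda\le2^{-\Lambda}.$$

Let $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}z')$. Write $F=\sum_jF^{(j)}$ for the Hermite decomposition, so that $T_\rho F^{(j)}=\rho^jF^{(j)}$. Gaussian integration by parts gives $F^{(1)}(z)=r\langle\nabla W_r(x),z\rangle$. By (3),
$$m(z):=\mathbb E[Y\mid z]=\frac1b\int T_\rho F(z)\,d\nu(\rho)=\frac{F^{(1)}(z)}b+\sum_{j>\Lambda}\lambda_jF^{(j)}(z),\qquad|\lambda_j|\le1 .$$

Put $\bar m(z)=\mathbb E[\bar Y\mid z]$. The density of $X_0$ is $\bigl(1-\frac12(\bar m(z)-\bar m(-z))\bigr)\gamma(z)$. Since $m$ is odd, this is within $2^{-\Lambda}$ in $L^1$ of $(1-m/B)\gamma$.

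Step 5 applies $T_{1/2}$ to the density ratio, and this operator is a contraction of $L^1(\gamma)$. The linear part of $T_{1/2}m/B$ is $F^{(1)}/(2bB)=\beta\langle\nabla W_r(x),z\rangle$. The remainder has $L^2(\gamma)$ norm at most $2^{-\Lambda}\|F\|_2/B\le2^{-\Lambda}$. The output is therefore a kick.

The last two claims follow from (4), $L\ge1$ and $|\nabla W_r(x)|\le3L$. ∎

### A.2 Proof of Lemma 3

**An ideal chain.** For $|\theta|\le1/(4\sqrt\Lambda)$, define the probability density
$$q_\theta(z)=\bigl(1-\operatorname{clip}_{[-1/2,1/2]}\langle\theta,z\rangle\bigr)\gamma(z).$$
By Gaussian tail bounds, $q_\theta$ is within $C2^{-\Lambda}$ in $L^1$ of $(1-\langle\theta,z\rangle)\gamma$. Its mean is $-\theta\,\gamma(|\langle\theta,z\rangle|\le\frac12)$, which is within $C2^{-\Lambda}$ of $-\theta$.

Let $\mathsf P$ be one iteration of Algorithm 2 with the kick drawn from $q_{\beta\nabla\Phi(x)}$. The actual chain and this ideal chain can be coupled to agree for all $n$ iterations, except with negligible probability. It suffices to analyze $\mathsf P$.

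**Invariance.** Let $p(x,v)=\pi_U(x)\gamma(v)$. Let $\varphi_\tau$ be the rotation in Step 2, which preserves volume and has generator $\mathcal A=\langle v,\nabla_x\rangle-\langle x,\nabla_v\rangle$. Then $\mathcal Ap=-\langle v,\nabla\Phi\rangle p$.

If the kick had exactly the signed density (2), Step 1 would send $p$ to
$$(1-a\beta\langle\nabla\Phi,v\rangle)p=p+h\mathcal Ap .$$
Step 2 would then produce
$$\int_0^\infty\frac{e^{-\tau/h}}h\,(p+h\mathcal Ap)\circ\varphi_{-\tau}\,d\tau=-\int_0^\infty\frac{d}{d\tau}\bigl(e^{-\tau/h}\,p\circ\varphi_{-\tau}\bigr)d\tau=p .$$

For large $C_1$, the mass of $p$ outside $\{\|\cdot\|_*\le R\}$ is at most $4^{-\Lambda}$. By Cauchy–Schwarz, the signed kick applied to this part has $L^1$ norm at most $N^C2^{-\Lambda}$. Let $\bar p$ be $p$ conditioned on the ball. We conclude that $\|\bar p\mathsf P-\bar p\|_1\le N^C2^{-\Lambda}$, and hence that $\|\bar p\mathsf P^n-p\|_1$ is negligible.

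**Contraction.** We adapt the coupling argument of Cheng et al. (2018). Since $\frac12\le q_\theta/\gamma\le\frac32$, the Holley–Stroock and Otto–Villani theorems give Talagrand's transport inequality for $q_\theta$, with an absolute constant. Thus the quadratic Wasserstein distance satisfies
$$\mathcal W_2^2(q_\theta,q_{\theta'})\le C\,\mathrm{KL}(q_\theta\|q_{\theta'})\le C\int\frac{(q_\theta-q_{\theta'})^2}{q_{\theta'}}\le C|\theta-\theta'|^2 .$$

Run two copies of the chain, with optimally coupled kicks and the same flight times. Let $\Delta=(\Delta_x,\Delta_v)$ be their difference, and let $H$ be the average of $\nabla^2U$ along the segment between their positions. Note that $\sqrt{1-a^2}=1-gh+O(h^2)$. The change in $\Delta$ over Steps 1 and 2 therefore has second moment $O(h^2\|\Delta\|_*^2)$, and has mean
$$h\,(\Delta_v,\,-g\Delta_v-H\Delta_x)+O(h^2\|\Delta\|_*+2^{-\Lambda}).$$

Put $w=\Delta_x+2\Delta_v/g$. The leading term changes $\|\Delta\|_*^2$ by $h$ times
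$$-g|w-\Delta_x|^2-\frac4g\langle w,H\Delta_x\rangle\le-\frac2{g\kappa}\|\Delta\|_*^2 .$$
Here we used $2\langle w,H\Delta_x\rangle\ge\kappa^{-1}\|\Delta\|_*^2-\kappa|w-\Delta_x|^2$ and $g^2=2\kappa$.

Step 3 is a projection onto a ball in the Hilbert norm $\|\cdot\|_*$, so it does not increase the distance. For large $C_2$, one iteration thus gives
$$\mathbb E\|\Delta'\|_*^2\le(1-ch)\|\Delta\|_*^2+CR\,2^{-\Lambda}.$$
Start one copy at the origin and the other from $\bar p$. After $n$ iterations, their mean squared distance is at most $(N\Lambda)^C2^{-\Lambda}$. Markov's inequality and the invariance estimate finish the proof. ∎

### A.3 Proof of Lemma 5

(a) For $j=0,1,2$, consider the Gaussian process $s^{-1}\ell^j\partial_v^j\psi(x)$, indexed by $|x|\le3\sqrt d$ and $|v|=1$. Differentiating $k$ shows that its variance is at most 3, and that its increments have $L^2$ norm at most $C(|x-x'|/\ell+|v-v'|)$.

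The covering numbers of the index set at radius $t\le1$ are thus at most $(C\sqrt d/t)^{2d}$. By Dudley's entropy bound and Markov's inequality, with probability at least $0.99$,
$$\sup_{|x|\le3\sqrt d}\|\nabla^j\psi(x)\|\le Cs\ell^{-j}\sqrt{d\log d}\qquad(j=0,1,2).$$
The product rule now gives $\|\nabla^2(A\psi)\|\le Cc_1$ and $|\nabla(A\psi)(0)|\le Cc_1\ell$. For small $c_1$, these are at most $1-1/\kappa$ and $\sqrt d$, respectively.

(b) The Gaussian moment generating function gives the formula for the mean, as well as
$$\operatorname{Var}Z_B=\iint_{B\times B}e^{s^2(A(x)^2+A(y)^2)/2}\bigl(e^{A(x)A(y)k(x,y)}-1\bigr)\,d\gamma(x)\,d\gamma(y).$$
When $|x-y|^2\ge d$, we have $k(x,y)\le s^2e^{-d/2\ell^2}$. The complementary event has probability at most $e^{-d/16}$, and on it $k\le s^2$. Since $0\le A\le2$, the bound follows. ∎

### A.4 Proof of Lemma 6

Condition on the algorithm's random seed. If $\sigma=0$, assume without loss of generality that its queries are distinct.

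Write $k(x,y)=\langle\phi(x),\phi(y)\rangle$ in a Hilbert space, with $\|\phi(x)\|=s$. Then $\psi(x)$ is a linear combination of the coordinates of $\phi(x)$ with independent standard Gaussian weights. Let $\phi_t=\phi(x_t)$, let $G$ be the Gram matrix of the $\phi_t$, and let $y$ be the vector of responses.

Although the queries are adaptive, the density of the transcript is the $N(0,G+\sigma^2I)$ density evaluated at $y$. The posterior mean and covariance of the weights satisfy $\mu_0=0$, $\Sigma_0=I$ and
$$\mu_t=\mu_{t-1}+\zeta_tq_t,\qquad\Sigma_t=\Sigma_{t-1}-q_t\otimes q_t,\qquad q_t=\frac{\Sigma_{t-1}\phi_t}{\sqrt{\langle\phi_t,\Sigma_{t-1}\phi_t\rangle+\sigma^2}} .$$
Here $\zeta_t$ is standard normal given the past. Since $0\preceq\Sigma_{t-1}\preceq I$, we have $\|q_t\|^2\le s^2/(s^2+\sigma^2)$.

Put $\alpha=(G+\sigma^2I)^{-1}y$. The derivative of the log-likelihood with respect to $\log s$ is
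$$S=\alpha^\top G\alpha-\operatorname{tr}\bigl(G(G+\sigma^2I)^{-1}\bigr)=\|\mu_Q\|^2-\sum_t\|q_t\|^2 .$$
This is a sum of the martingale differences $2\zeta_t\langle\mu_{t-1},q_t\rangle+(\zeta_t^2-1)\|q_t\|^2$. Therefore
$$\mathbb ES^2=\sum_t\mathbb E\bigl[4\langle\mu_{t-1},q_t\rangle^2+2\|q_t\|^4\bigr].$$

To control the first term, consider $\langle\mu_t,\Sigma_t\mu_t\rangle$. This process starts at zero and is nonnegative. Its conditional expected increment is $\langle q_t,\Sigma_tq_t\rangle-\langle\mu_{t-1},q_t\rangle^2$. Hence $\sum_t\mathbb E\langle\mu_{t-1},q_t\rangle^2\le\sum_t\mathbb E\|q_t\|^2$, and
$$\mathbb ES^2\le\frac{6Qs^2}{s^2+\sigma^2}.$$
The lemma follows from $\mathrm{TV}(P_{s_0},P_{s_1})\le\frac12\int_{s_0}^{s_1}\mathbb E_s|S|\,ds/s$. ∎

### A.5 Proof of Theorem 7

Put $r^2=1/(C_3\Lambda\sqrt d)$, where $C_3$ is a large constant chosen after $C_1$. The proximal sampler alternates two steps: draw $y\sim N(x,r^2I)$, then draw a new $x$ from the density proportional to $e^{-V(x)-|x-y|^2/2r^2}$. It preserves $\pi_V$, and each iteration divides the KL divergence to $\pi_V$ by at least $(1+r^2/\kappa)^2$ (Chen et al., 2022).

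Start from $N(0,I/2\kappa)$, whose density is at most $e^{Cd}\pi_V$. Then $O(\Lambda/r^2)=O(\Lambda^2\sqrt d)$ exact iterations give total variation error at most $\epsilon/4$. The density bound persists along the chain. By concentration, every $y$ therefore satisfies $|y|\le R$, except with negligible probability.

**Proposals.** Fix such a $y$, and put $W(z)=V(y+rz)$. We must sample $z$ from the density proportional to $e^{-W}\gamma$.

The function $W$ satisfies the hypothesis of Lemma 2 with $L=Cd^{1/4}$, and $U=|z|^2/2+W_1$ is admissible. Apply Lemmas 2 and 3 with smoothing radius 1. They give nearly exact proposals from $\pi_U$, at a cost of $O(\Lambda^4(\sigma^2+\sqrt d))$ queries each.

**Correction.** Let $D=W-W_1$, so that the desired density is proportional to $e^{-D}\pi_U$. As in (1), $D$ is Lipschitz with constant $\kappa r^2\sqrt d=\kappa/(C_3\Lambda)$. Under $\pi_U$, it is thus within $1/16$ of its mean, except with negligible probability.

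A noisy evaluation of $W(z)-W(z+z')$, with $z'\sim\gamma$, is unbiased for $D(z)$. As in Appendix A.1, its error has $L^\Lambda$ norm at most $C\sqrt\Lambda(\sigma+L)$. By Burkholder's inequality, averaging $O(\Lambda^3(\sigma^2+\sqrt d))$ evaluations gives an unbiased estimate $\hat D(z)$ whose error has $L^\Lambda$ norm at most $1/16$. This error exceeds $1/8$ with probability at most $2^{-\Lambda}$.

Draw a preliminary proposal, and let $D_0$ be its estimate. For each subsequent proposal $z$, draw $m\sim\mathrm{Poisson}(1)$ and fresh estimates $\hat D_1(z),\dots,\hat D_m(z)$. Accept $z$ with probability
$$\prod_{i=1}^m\operatorname{clip}_{[0,1]}\Bigl(\frac12+D_0-\hat D_i(z)\Bigr).$$
This is the Poisson estimator (Beskos et al., 2006).

Except with negligible probability, $|D(z)-D_0|\le1/3$. In that case, the moment bound shows that clipping causes negligible bias. The acceptance probability is then, up to a negligible error,
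$$e^{-1/2+D_0-D(z)}\ge e^{-1}.$$
It changes negligibly when $z$ is replaced by its coupled exact proposal. Cap both $m$ and the number of proposals at $C\Lambda$, which has a negligible effect. The accepted point is then a nearly exact sample from the desired density.

**Accumulated error.** The Gaussian noise in the next iteration turns a displacement of $2^{-\Lambda/4}$ into a negligible total variation error. To achieve the same at the last iterate, add $N(0,\eta^2I)$ noise with $\eta=\epsilon/(Cd)$. This changes $\pi_V$ by at most $\eta\sqrt d\,\mathbb E_{\pi_V}|\nabla V|\le\epsilon/4$ in total variation.

There are $O(\Lambda^2\sqrt d)$ iterations, each costing $O(\Lambda^C(\sigma^2+\sqrt d))$ queries. ∎

### A.6 Proof of Theorem 8

Let $K$ be a large constant. Put
$$\ell=(Kc_1^{-2}d\log d)^{1/3},\qquad s^2=K\ell,$$
so that the condition of Lemma 5(a) holds and $\omega\to0$ as $d\to\infty$.

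Let $w:\mathbb R\to[0,2]$ be smooth and nondecreasing, with bounded derivatives and with $w(t)=1+t$ for $|t|\le\frac12$. Draw $u$ uniformly from the unit sphere, and take
$$A(x)=\chi(x)\,w(\langle u,x\rangle/\ell).$$

**Samples are correlated with $u$.** Define
$$B_0=\{\langle u,x\rangle\le K/4\}\cup\{|x|>3\sqrt d\},\qquad B_1=\{K\le\langle u,x\rangle\le K+1,\ |x|\le2\sqrt d\}.$$
For large $d$, Lemma 5(b) gives
$$\mathbb EZ_{B_0}\le2e^{s^2/2+K^2/4},\qquad\mathbb EZ_{B_1}\ge\tfrac13e^{s^2/2+K^2-(K+1)^2/2},\qquad\operatorname{Var}Z_{B_1}=o\bigl((\mathbb EZ_{B_1})^2\bigr).$$
Apply Markov's and Chebyshev's inequalities, with $K$ large. With probability at least $0.97$, we have both $V\in\mathcal V$ and $\pi_V(B_0)\le Z_{B_0}/Z_{B_1}\le0.01$. The output of a valid sampler therefore lies outside $B_0$ with probability at least $0.7$.

**Reduction to a linear model.** Condition on the random seed. As in the proof of Theorem 4, we may assume that all $Q$ queries satisfy $|x_t|\le3\sqrt d$ and return $w(\langle u,x_t\rangle/\ell)\psi(x_t)+\xi_t$. Put $T=Q/\sigma^2$, and suppose for a contradiction that $T\le c\sqrt d/s^2$, with $c$ small.

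Let $e_t=\langle u,x_t\rangle/\ell$. Write $P_u$ for the law of the transcript when the responses are $(1+e_t)\psi(x_t)+\xi_t$, and $P_0$ for its law when they are $\psi(x_t)+\xi_t$. The actual experiment agrees with $P_u$ until some $|e_t|$ exceeds $\frac12$.

Under $P_0$, the transcript is independent of $u$. So some $|e_t|$ exceeds $\frac12$ with probability at most $2Qe^{-\ell^2/72}=o(1)$. Also, the output lies outside $B_0$ with probability at most $144/K^2$. It follows that $\mathbb E_u\mathrm{TV}(P_0,P_u)\ge\frac12$, where we also average over the seed. We now bound the KL divergence for each seed.

**The divergence.** Use the notation $\phi_t,G,\alpha$ of Appendix A.4. Put $E=\operatorname{diag}(e_t)$ and $G_u=(I+E)G(I+E)$. Then $2\,\mathrm{KL}(P_0\|P_u)$ is the $P_0$-expectation of
$$\log\frac{\det(G_u+\sigma^2I)}{\det(G+\sigma^2I)}+y^\top(G_u+\sigma^2I)^{-1}y-y^\top\alpha. \tag{8}$$
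Let $\delta=Ts^2/\ell^2$, which is $o(1)$.

The matrix $\mathbb E_uG_u-G=\mathbb E_u[EGE]$ is positive semidefinite, with trace at most $9Qs^2/\ell^2$. By concavity of $\log\det$, the first term of (8) has mean at most $9\delta$.

For the remaining terms, define $\mu=\sum_t\alpha_t\phi_t$ and $\mu_u=\sum_t\alpha_te_t\phi_t$. Under $P_0$, we have $\sigma^2\alpha_t=\mathbb E[\xi_t\mid\text{transcript}]$. Apply Jensen's inequality to the martingales $\sum_t\xi_t\phi_t$ and $\sum_t\xi_te_t\phi_t$. This gives
$$\mathbb E\|\mu\|^2\le Ts^2,\qquad\mathbb E\|\mu_u\|^2\le9\delta. \tag{9}$$

Next, use the ridge regression identity
$$y^\top(G_u+\sigma^2I)^{-1}y=\min_f\Bigl\{\|f\|^2+\sigma^{-2}\sum_t\bigl(y_t-(1+e_t)\langle f,\phi_t\rangle\bigr)^2\Bigr\},$$
and substitute $f=\mu-\mu_u$. The vector of residuals is $\sigma^2\alpha+\varrho$, where
$$\varrho=(GE-EG)\alpha+EGE\alpha .$$
We have $\alpha^\top\varrho=\|\mu_u\|^2$, $\mathbb E_u\mu_u=0$ and $y^\top\alpha=\|\mu\|^2+\sigma^2|\alpha|^2$. Hence the last two terms of (8) together have mean at most
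$$3\,\mathbb E\|\mu_u\|^2+\sigma^{-2}\,\mathbb E|\varrho|^2 .$$

It remains to bound $\varrho$. Let $\hat\psi(x)=\langle\mu,\phi(x)\rangle$. Differentiating the kernel gives
$$\varrho_t=\ell\,\langle u,\nabla\hat\psi(x_t)\rangle+e_t\langle\mu_u,\phi_t\rangle .$$
Every unit directional derivative of $\phi$ has norm $s/\ell$, so $|\nabla\hat\psi|\le s\|\mu\|/\ell$. The first summand thus has mean square over $u$ at most $s^2\|\mu\|^2/d$.

The second summand is a product of two linear forms in $u$. For any vectors $a$ and $b$, we have $\mathbb E_u\langle u,a\rangle^2\langle u,b\rangle^2\le3|a|^2|b|^2/d^2$. Its mean square is therefore at most $27s^2\,\mathbb E_u\|\mu_u\|^2/\ell^2$.

Summing over $t$ and using (9), we obtain
$$2\,\mathbb E_u\mathrm{KL}(P_0\|P_u)\le36\delta+486\delta^2+\frac{2T^2s^4}{d}\le2c^2+o(1).$$
For small $c$, Pinsker's inequality contradicts $\mathbb E_u\mathrm{TV}(P_0,P_u)\ge\frac12$. Therefore $Q\ge c\sigma^2\sqrt d/s^2$, which is of order $\sigma^2d^{1/6}/(\log d)^{1/3}$. ∎
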